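\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\Rat}{\mathbb{Q}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Int}{\mathbb{Z}}
\newcommand{\Cons}{\mathcal{C}}
\newcommand{\Tr}{\mathcal{T}}
\newcommand{\La}{\mathcal{L}}
\newcommand{\tr}{\operatorname{tr}}

\title{Masked Invariants of Single-Path Loops with Invertible Solvable Cores:\\
Decidable for Four Core Variables, Undecidable for Five}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A masked invariant is an inductive invariant $\bm z=\bm I(\bm y)$ that expresses the non-core variables of a loop as polynomials in its core variables.
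The Mask algorithm of Wu et al.\ searches for $\bm I$ once a degree has been supplied.
We ask whether one can do without this degree.
For single-path loops whose core update is an invertible solvable map, we find the exact number of core variables at which the answer changes:
(1) With at most four core variables, or with an affine core of any dimension, one can decide whether a masked invariant exists and describe all of them.
This holds for any number of non-core variables, provided that the guard has non-empty interior, the precondition is given by its vanishing ideal, and the postcondition consists of equations linear in $\bm z$.
(2) With five core variables, existence is undecidable, so the least degree has no computable bound.
This holds with no guard and no postcondition, for one fixed core made of an input, a counter, and three polynomial sums.
As a consequence, there is a fixed unitriangular polynomial map $\bm F$, in more variables, for which it is undecidable whether the telescoping equation $I\circ\bm F-I=b$ has a polynomial solution.
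\end{abstract}

\noindent\textbf{Keywords:} program verification, invariant synthesis, masked templates, undecidability, Hilbert's fourteenth problem

\section{Introduction}
\label{sec:intro}

To verify a loop in Hoare logic, one needs an \emph{inductive invariant}: an assertion that holds initially, survives each iteration, and yields the postcondition on exit.
Template-based synthesis fixes the shape of this assertion and solves for its coefficients.
When the solver reports that no coefficients work, the user does not learn whether a larger template would succeed.

Wu, Wang, Xue, Zhan, Zhi, and Yang~\cite{wu} observed that many benchmark loops have a common structure.
Their variables split into \emph{core variables} $\bm y$, which evolve by themselves, and \emph{non-core variables} $\bm z$, whose updates are linear in $\bm z$.
A \emph{masked template} asks for an invariant $\bm z=\bm I(\bm y)$.
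Substituting $\bm I(\bm y)$ for $\bm z$ makes the invariant conditions linear in the unknown coefficients.
Their Mask algorithm exploits this, and the size of its Gram matrices is governed by the number of core variables.
The degree of $\bm I$ is an input, which in their experiments is read off from invariants already known to experts.

In this paper, we ask whether an algorithm can replace the expert.
\emph{Given a loop and its core variables, can one decide whether it has a masked invariant of some degree?}
We study this question for loops with a single branch whose core update is invertible and \emph{solvable}~\cite{rck}, that is, affine on blocks of variables with acyclic polynomial dependencies between the blocks.
A positive answer looks plausible here.
The conditions on $\bm I$ are linear, and the core has a closed form.
If the whole loop is solvable, even the ideal of all polynomial relations among its reachable states can be computed~\cite{rck,kovacs}.
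We show that the answer nevertheless changes between four and five core variables.

\paragraph{Contributions}
We prove two matching results.

The first (Sect.~\ref{sec:four}, Thm.~\ref{thm:decide}) is a decision procedure for invertible solvable cores with at most four variables, and for invertible affine cores of any dimension.
It allows arbitrarily many non-core variables, whose updates may have coefficients that are polynomial in $\bm y$.
The loop as a whole therefore need not be solvable.
The procedure also returns a finite description of the masked invariants of all degrees.
It assumes a guard with non-empty interior, a precondition given by its vanishing ideal, and a postcondition made of equations linear in $\bm z$.

The second (Sect.~\ref{sec:five}, Thm.~\ref{thm:undec}) is our main result.
For one explicit core with five variables, the existence of a masked invariant is undecidable.
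The loops in the reduction have no guard, no branching, and no postcondition, and each variable is a polynomial function of the input and the iteration count.
The proof determines the polynomial conserved quantities of this core modulo its input variable.
They turn out to be described by differential conditions in two hidden variables, and these conditions implement the zero tests of a two-counter machine.
It follows that polynomial telescoping is undecidable for a fixed unitriangular map in more variables (Cor.~\ref{cor:tele}).

\paragraph{Structure}
Sect.~\ref{sec:pre} collects the algebraic tools and states the problem.
Sect.~\ref{sec:four} gives the decision procedure, and Sect.~\ref{sec:five} proves undecidability.
Sect.~\ref{sec:ext} treats a single non-core variable and loops with branches.
Sect.~\ref{sec:related} reviews related work, and Sect.~\ref{sec:concl} lists what remains open.

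\section{Preliminaries}
\label{sec:pre}

\paragraph{Basic Notations}
Boldface letters denote vectors, and $0\in\Nat$.
For a field $K$ of characteristic zero, we write $B=K[\bm y]=K[y_1,\dots,y_n]$.
A polynomial map $\bm f$ acts on $B$ by $\sigma P=P\circ\bm f$.
Its \emph{conserved quantities} form the algebra
\[
\Cons=\{P\in B\mid \sigma P=P\}.
\]
The map $\bm f$ is \emph{solvable} if the variables split into blocks $\bm y_{(1)},\dots,\bm y_{(r)}$ on which it has the form
\[
\bm y_{(i)}\mapsto M_i\,\bm y_{(i)}+\bm p_i(\bm y_{(1)},\dots,\bm y_{(i-1)}),
\]
with constant matrices $M_i$ and polynomial vectors $\bm p_i$.
It is invertible when all $M_i$ are.
Affine maps are solvable, with a single block.
We call $\bm f$ \emph{unitriangular} if $f_i-y_i\in K[y_1,\dots,y_{i-1}]$ for all $i$.

\subsection{Triangular Derivations}
\label{sec:pre-der}

Here $K=\overline{\Rat}$.
A derivation $D$ of $B$ is \emph{triangular} if $Dy_i\in K[y_1,\dots,y_{i-1}]$ for all $i$.
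Every polynomial is then killed by some power of $D$.
We use the following published results.

\begin{theorem}\label{thm:known}
Let $D$ be a triangular derivation of $B$.
\begin{enumerate}
\item[(a)] The algebra $\ker D$ is finitely generated if $n\le4$ (Daigle and Freudenburg~\cite{df4}), and also if every $Dy_i$ is a linear form (Weitzenb\"ock~\cite{weitz}).
\item[(b)] If $\ker D$ is finitely generated, then one can compute generators of it (van den Essen~\cite{essen}).
For each $N$, one can also compute finitely many generators of $\ker D^{N+1}$ as a module over $\ker D$ (Freudenburg~\cite[Sect.~4]{freud-can}).
\end{enumerate}
\end{theorem}

Let $\mathbb F$ be the fraction field of $\ker D$.
If $D\ne0$, choose $p\in B$ with $Dp\ne0=D^2p$ and put $\theta=p/Dp$.
Then $B$ is a subring of the polynomial ring $\mathbb F[\theta]$, and $D=d/d\theta$~\cite[Ch.~1]{freud-book}.
In particular, $\exp(D)$ is the shift $\theta\mapsto\theta+1$.
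If $D=0$, the same statements hold with a new indeterminate $\theta$.

We also use that the lattice of multiplicative relations among finitely many non-zero algebraic numbers is computable~\cite{masser,ge}.
Hence one can compute the structure of a finitely generated subgroup of $K^*$, test membership in it, and express members in terms of its generators.

\subsection{Problem Formulation}
\label{sec:pre-problem}

\paragraph{Program Model}
We consider the loops of~\cite{wu} that have one branch, core variables $\bm y\in\Real^n$, and non-core variables $\bm z\in\Real^m$:
\begin{equation}\label{eq:model}
\begin{array}{l}
\texttt{// Precondition: }(\bm y,\bm z)\in\mathit{Pre}\\
\texttt{while }(\bm g(\bm y)\le\bm 0)\ \{\ (\bm y,\bm z)\gets\big(\bm f(\bm y),\ A(\bm y)\bm z+\bm b(\bm y)\big);\ \}\\
\texttt{// Postcondition: }A'(\bm y)\bm z=\bm b'(\bm y)
\end{array}
\end{equation}
All entries are polynomials with rational coefficients, and we call $\bm f$ the \emph{core}.
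We assume that the set $\{\bm g\le\bm0\}$ has non-empty interior.
We also assume that we are given rational generators of the ideal $\mathfrak p\subseteq\Real[\bm y,\bm z]$ of all polynomials vanishing on $\mathit{Pre}$.
The guard and the postcondition may be \textsf{true}.

\paragraph{Invariant Synthesis Problem}
The templates of~\cite{wu} may also contain fixed inequalities in $\bm y$.
We consider templates without them.

\begin{definition}[Masked Invariant]
A \emph{masked invariant} of~\eqref{eq:model} is a vector $\bm I\in\Real[\bm y]^m$ whose graph $\{\bm z=\bm I(\bm y)\}$ contains $\mathit{Pre}$, is preserved by the loop body where the guard holds, and satisfies the postcondition where the guard fails.
\end{definition}

A polynomial that vanishes on a non-empty open set is zero.
So $\bm I$ is a masked invariant if and only if
\begin{align}
I_r(\bm y)-z_r&\in\mathfrak p\quad(r=1,\dots,m),\label{eq:init}\\
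\sigma\bm I&=A\bm I+\bm b,\label{eq:ind}\\
A'\bm I&=\bm b'.\label{eq:sat}
\end{align}
Condition~\eqref{eq:sat} is dropped if the guard holds everywhere, which is decidable by Tarski's theorem.

\begin{remark}\label{rem:fixed}
For a fixed degree, \eqref{eq:init}--\eqref{eq:sat} form a computable system of linear equations over $\Rat$ in the coefficients of $\bm I$.
Its solvability does not depend on whether we work over $\Rat$, $\overline\Rat$, or $\Real$.
Moreover, a computable bound on the least degree of a masked invariant would make existence decidable.
\end{remark}

\section{Synthesizing Masked Invariants With Four Core Variables}
\label{sec:four}

In this section, $K=\overline\Rat$ and the core $\bm f$ is invertible and solvable.
The degree of a solution of~\eqref{eq:ind} usually has no bound, since solutions of the homogeneous equation can be multiplied by conserved quantities.
We therefore bound the growth of solutions along executions.
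This confines them to a module over $\Cons$, which Thm.~\ref{thm:known} allows us to compute.

\subsection{Bounding the Growth of Solutions}

After a linear change of coordinates within each block, we have
$f_i=\lambda_iy_i+p_i(y_1,\dots,y_{i-1})$ with $\lambda_i\in K^*$.
Let $\Gamma$ be the group generated by the $\lambda_i$.
Give the variables positive integer weights such that $y_i$ outweighs every monomial of $p_i$.
Then $\sigma\bm y^{\alpha}$ equals $\bm\lambda^\alpha\bm y^\alpha$ plus terms of smaller weight.
Thus $B$ is a union of finite-dimensional $\sigma$-stable subspaces, and it splits into generalized eigenspaces:
\[
B=\bigoplus_{\lambda\in\Gamma}B_\lambda,\qquad B_\lambda B_\mu\subseteq B_{\lambda\mu}.
\]
We write $P_\lambda$ for the component of $P$ in $B_\lambda$.
By the Jordan decomposition~\cite{furter}, there is a locally nilpotent derivation $D$ that preserves each $B_\lambda$ and satisfies
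\[
\sigma=\lambda\exp(D)\quad\text{on }B_\lambda .
\]
Both $D$ and the components are computable by linear algebra, and $\Cons=B_1\cap\ker D$.

\begin{lemma}\label{lem:fg}
The derivation $D$ is triangular. If $n\le4$ or $\bm f$ is affine, then $\ker D$ is finitely generated.
\end{lemma}

\begin{proof}
On a finite-dimensional $\sigma$-stable subspace, $D$ is a polynomial in $\sigma$.
Hence $D$ preserves every $\sigma$-stable subspace, and in particular $K[y_1,\dots,y_{i-1}]$ and $Ky_i+K[y_1,\dots,y_{i-1}]$.
It is nilpotent, and so zero, on their one-dimensional quotient.
This proves that $D$ is triangular, and Thm.~\ref{thm:known}(a) settles the case $n\le4$.

If $\bm f$ is affine, then $D$ preserves the polynomials of degree at most one.
If the $Dy_i$ have a common zero, we move it to the origin and apply Thm.~\ref{thm:known}(a).
Otherwise some linear form $\ell$ has $D\ell=1$.
Then $B$ is the polynomial ring $(\ker D)[\ell]$, so $\ker D\cong B/\ell B$ is finitely generated.
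\end{proof}

The next lemma adapts the classical leading-term bounds for linear recurrences~\cite{aeqb,bauer}.

\begin{lemma}\label{lem:growth}
One can compute a finite set $\Omega\subseteq\Gamma$ and a number $N\in\Nat$ such that the entries of every solution $\bm I\in B^m$ of~\eqref{eq:ind} lie in
\[
\mathcal M=\bigoplus_{\lambda\in\Omega}\big(B_\lambda\cap\ker D^{N+1}\big).
\]
\end{lemma}

\begin{proof}
Let $e$ be the order of the torsion subgroup of $\Gamma$.
Iterating~\eqref{eq:ind} gives an equation of the same form for $\sigma^e$.
The group of $\sigma^e$ is the torsion-free group $\{\lambda^e\mid\lambda\in\Gamma\}$, and its derivation is $eD$.
Since $\lambda\mapsto\lambda^e$ is finite-to-one, we may replace $\sigma$ by $\sigma^e$ and assume that $\Gamma\cong\Int^k$.

Let $P$ be the $r$th entry of a solution.
By~\eqref{eq:ind}, each $\sigma^jP$ is a $B$-linear combination of $1,I_1,\dots,I_m$, with computable coefficients that do not depend on the solution.
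Any $m+2$ vectors in $B^{m+1}$ are linearly dependent.
So we can compute $c_0,\dots,c_{m+1}\in B$, not all zero, with $\sum_jc_j\sigma^jP=0$.
For $\mu,\lambda\in\Gamma$, define an operator on $\mathbb F[\theta]$ by
\[
L_{\mu,\lambda}=\sum_j (c_j)_\mu\,\lambda^j\exp(jD).
\]
Taking components, we get
\begin{equation}\label{eq:components}
\sum_{\mu\lambda=\nu}L_{\mu,\lambda}P_\lambda=0\qquad\text{for all }\nu\in\Gamma .
\end{equation}

\emph{Eigenvalues.}
Fix a total order on $\Gamma$ compatible with multiplication.
Let $\mu$ be the largest element for which some $(c_j)_\mu\ne0$, and put $d=\max_j\deg_\theta(c_j)_\mu$.
If $\lambda$ is the largest element with $P_\lambda\ne0$, then~\eqref{eq:components} gives $L_{\mu,\lambda}P_\lambda=0$.
The coefficient of $\theta^{d+\deg_\theta P_\lambda}$ in this equation yields
\[
\sum_j\lambda^j\,D^d(c_j)_\mu=0 .
\]
This is a non-trivial polynomial equation in $\lambda$, so $\lambda$ lies in a computable finite set.
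Apply this to $2k$ lexicographic orders on $\Int^k$, in which each coordinate comes first once with each sign.
We obtain upper and lower bounds on every coordinate of every $\lambda$ with $P_\lambda\neq0$, and hence a finite set $\Omega$.

\emph{Degrees.}
Fix one such order and its element $\mu$.
For $\lambda\in\Omega$, write $L_{\mu,\lambda}=\sum_i a_i\Delta^i$, where $\Delta=\exp(D)-1$ and the $a_i\in\mathbb F[\theta]$ are not all zero.
With $\operatorname{lc}$ denoting the leading coefficient, put
\[
\beta=\max_i(\deg_\theta a_i-i),\qquad
\chi(X)=\sum_{\deg_\theta a_i-i=\beta}\operatorname{lc}(a_i)\,X(X-1)\cdots(X-i+1).
\]
Then $\chi\ne0$.
If $P_\lambda\neq0$ has degree $d'$ in $\theta$, the coefficient of $\theta^{d'+\beta}$ in $L_{\mu,\lambda}P_\lambda$ is $\chi(d')\operatorname{lc}(P_\lambda)$.
So either $\chi(d')=0$, or $d'+\beta\le\deg_\theta(L_{\mu,\lambda}P_\lambda)$.
Equation~\eqref{eq:components} with $\nu=\mu\lambda$ expresses $L_{\mu,\lambda}P_\lambda$ in terms of the $P_{\lambda'}$ with $\lambda'>\lambda$.
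By descending through $\Omega$, we therefore bound all the degrees $\deg_\theta P_\lambda$.

Finally, take the union of the sets and the maximum of the bounds over all $r$.
\end{proof}

\subsection{The Algorithm}

The algorithm takes a loop~\eqref{eq:model} for which $\ker D$ is finitely generated, and proceeds in three steps.

\medskip\noindent\textbf{Step 1.}
Compute $\Omega$ and $N$ by Lem.~\ref{lem:growth}.

\medskip\noindent\textbf{Step 2.}
By Thm.~\ref{thm:known}(b), compute algebra generators $a_1,\dots,a_k$ of $\ker D$ and module generators $w$ of $\ker D^{N+1}$.
After replacing them by their components, we have $a_i\in B_{\mu_i}$ and $w\in B_{\mu_w}$.
The algebra $\Cons$ is spanned by the products $\bm a^\alpha$ with $\bm\mu^\alpha=1$.
The module $\mathcal M$ is spanned by the products $\bm a^\alpha w$ with $\bm\mu^\alpha\mu_w\in\Omega$.
These conditions amount to finitely many systems of linear equations and congruences in $\alpha\in\Nat^k$.
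Their Hilbert bases and minimal solutions give algebra generators $C_1,\dots,C_l$ of $\Cons$ and $\Cons$-module generators $\bm W_1,\dots,\bm W_p$ of $\mathcal M^m$.

\medskip\noindent\textbf{Step 3.}
Over $K[\bm y,\bm z]$, put
\[
\bm V_0=-(\bm z,\bm b,\bm b'),\qquad
\bm V_j=(\bm W_j,\ \sigma\bm W_j-A\bm W_j,\ A'\bm W_j),\qquad
\mathcal N=\mathfrak p^{\oplus m}\oplus0\oplus0 .
\]
With new variables $\bm Y=(Y_1,\dots,Y_l)$, compute the $K[\bm Y]$-module
\[
\mathcal G=\Big\{(G_0,\dots,G_p)\in K[\bm Y]^{p+1}\ \Big|\ \sum_{j=0}^pG_j(C_1,\dots,C_l)\,\bm V_j\in\mathcal N\Big\}.
\]
This is a Gr\"obner basis computation: find the syzygies of the $\bm V_j$ modulo $\mathcal N$ and the $Y_i-C_i$, and eliminate $\bm y,\bm z$.
Answer ``yes'' if and only if the first coordinates of the generators of $\mathcal G$ generate the unit ideal.

\subsection{Soundness, Completeness, and Termination}

\begin{theorem}[Decidability]\label{thm:decide}
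Consider loops~\eqref{eq:model} that satisfy the assumptions of Sect.~\ref{sec:pre-problem} and whose core is invertible and either solvable with $n\le4$, or affine.
It is decidable whether such a loop has a masked invariant.
If it has one, we can compute one with rational coefficients.
We can then also compute generators of $\Cons$ and vectors $\bm I^{(0)},\dots,\bm I^{(r)}$ such that the solutions of \eqref{eq:init}--\eqref{eq:sat} over $\overline\Rat$ form the set
\[
\bm I^{(0)}+\Cons\,\bm I^{(1)}+\dots+\Cons\,\bm I^{(r)} .
\]
\end{theorem}

\begin{proof}
The algorithm terminates by Lem.~\ref{lem:fg}.
By Lem.~\ref{lem:growth}, every solution has the form $\bm I=\sum_{j\ge1}G_j(C_1,\dots,C_l)\bm W_j$.
Since $\sigma$ is $\Cons$-linear, such a vector satisfies \eqref{eq:init}--\eqref{eq:sat} exactly when $(1,G_1,\dots,G_p)\in\mathcal G$.
So the answer is correct over $K$.
An element of $\mathcal G$ with $G_0=1$ gives $\bm I^{(0)}$, and generators of the submodule $G_0=0$ give the other $\bm I^{(j)}$.
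By Remark~\ref{rem:fixed}, the answer is also correct over $\Real$, and linear algebra finds a rational solution of degree at most $\deg\bm I^{(0)}$.
\end{proof}

\begin{example}
The benchmark \textsf{freire1} used in~\cite{wu} has the core $(x,r)\gets(x-r,r+1)$, a non-core variable $z\gets z$, and $\mathfrak p=(r,z-2x)$.
We leave out its postcondition.
Here $Dr=1$, $Dx=\frac12-r$, and we can take $\mathcal M=\Cons=K[2x+r^2-r]$.
For $I=G(2x+r^2-r)$, condition~\eqref{eq:init} reads $G(2x)=2x$.
So $z=2x+r^2-r$ is the only masked invariant of any degree.
\end{example}

\section{Simulating Counter Machines With Five Core Variables}
\label{sec:five}

In this section, $K=\Rat$.
Sect.~\ref{sec:core} defines the core and a way of reading its conserved quantities modulo the input variable, called the trace.
Sect.~\ref{sec:traces} determines all traces, and Sect.~\ref{sec:reduction} uses them to encode a two-counter machine.

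\subsection{The Core}
\label{sec:core}

The core variables are $\bm y=(x,s,t_0,t_1,t_2)$. Put
\[
\phi_0=s^{12},\qquad \phi_1=s^{15}+x^3s^{13},\qquad \phi_2=s^{20}+x^3s^{13},
\]
and let $\bm f$ be the simultaneous assignment
\begin{equation}\label{eq:core}
x\gets x,\qquad s\gets s+x^4,\qquad
t_i\gets t_i-\frac{\phi_i(x,s+x^4)-\phi_i(x,s)}{x^4}\quad(i=0,1,2).
\end{equation}
The quotients are polynomials, so $\bm f$ is unitriangular.
It conserves $x$ and $\psi_i=\phi_i+x^4t_i$.
The ring $B[x^{-1}]$ is the polynomial ring in $s$ over
\[
E=\Rat[x^{\pm1},\psi_0,\psi_1,\psi_2],
\]
and $\sigma$ shifts $s$ by $x^4$. Hence $\Cons=E\cap B$.
The difficulty is to see which elements of $E$ have no pole along $x=0$.

Modulo $x$, the map $\bm f$ fixes $s$ and subtracts $(12s^{11},15s^{14},20s^{19})$ from $(t_0,t_1,t_2)$.
So the polynomials $s$ and
\begin{equation}\label{eq:uhat}
\hat u_1=s^{45}t_1-\tfrac54s^{48}t_0,\qquad \hat u_2=s^{40}t_2-\tfrac53s^{48}t_0
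\end{equation}
are conserved modulo $x$.
With new variables $\bm u=(u_1,u_2)$, let
\[
\La=\Rat[x^{\pm1},s^{\pm1},\bm u],\qquad \La^+=\Rat[x,s^{\pm1},\bm u].
\]
Let $\pi:B[x^{-1}]\to\La$ be the substitution $t_0\mapsto0$, $t_1\mapsto s^{-45}u_1$, $t_2\mapsto s^{-40}u_2$.

\begin{definition}[Trace]
The \emph{trace} of $P\in B$ is $\tr P=(\pi P)|_{x=0}\in\Rat[s^{\pm1},\bm u]$.
We write $\Tr=\tr(\Cons)$.
\end{definition}

The trace is a ring homomorphism, and $\tr\hat u_l=u_l$ for $l=1,2$.

\begin{lemma}\label{lem:slice}
\begin{enumerate}
\item[(a)] If $P\in B$ is conserved modulo $x$ and $\tr P=0$, then $P\in xB$.
\item[(b)] If $P\in E$ and $\pi P\in\La^+$, then $P\in\Cons$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The polynomial $P|_{x=0}$ is unchanged when $(t_0,t_1,t_2)$ is translated by $k\,(12s^{11},15s^{14},20s^{19})$.
This holds for all integers $k$, and hence for all real $k$.
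Every point with $s\ne0$ can be translated to a point with $t_0=0$.
There $P|_{x=0}$ vanishes, because $\tr P=0$.
So $P|_{x=0}=0$.

(b) Otherwise $P=x^{-k}P'$ with $k\ge1$ and $P'\in\Cons\setminus xB$.
Then $\pi P'\in x\La^+$, so $\tr P'=0$, which contradicts (a).
\end{proof}

\subsection{Traces of Conserved Quantities}
\label{sec:traces}

Let $S=12\Nat+15\Nat+20\Nat$.
Every integer has a unique representation
\begin{equation}\label{eq:rep}
j=12k_0+15k_1+20k_2,\qquad k_0\in\Int,\quad 0\le k_1\le3,\quad 0\le k_2\le2,
\end{equation}
and $j\in S$ if and only if $k_0\ge0$.
The largest integer outside $S$ is thus $-12+45+40=73$.
We will also use that
\begin{equation}\label{eq:gaps}
12,\,65,\,70\in S,\qquad 5,\,7,\,17,\,53,\,58\notin S .
\end{equation}
Indeed, $65=3\cdot15+20$ and $70=2\cdot15+2\cdot20$, while $53=65-12$ and $58=70-12$ have $k_0=-1$.
Writing $\partial_l=\partial/\partial u_l$, we define
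\[
R=\bigoplus_{j\in S}s^j\,\Rat[\bm u],\qquad \delta=s^{58}\partial_1+s^{53}\partial_2 .
\]
Note that $s^{74}\Rat[s,\bm u]\subseteq R$.

\paragraph{A Spanning Set}
Put $\rho=x^4s^{-60}$ and
\[
\gamma_0=s^{12},\qquad\gamma_1=s^{15}(1+\rho u_1),\qquad\gamma_2=s^{20}(1+\rho u_2).
\]
Let $\tau=\exp(x^{-1}\delta)$.
This is the automorphism of $\La$ that fixes $x$ and $s$ and sends $u_1\mapsto u_1+s^{58}/x$ and $u_2\mapsto u_2+s^{53}/x$.
Direct substitution gives $\pi\psi_i=\tau\gamma_i$. Therefore
\[
\pi E=\tau E_0,\qquad\text{where } E_0=\Rat[x^{\pm1},\gamma_0,\gamma_1,\gamma_2].
\]
The ring $E_0$ contains
\[
h_1=\frac{\gamma_1^4-\gamma_0^5}{4x^4}=\frac{(1+\rho u_1)^4-1}{4\rho},\qquad
h_2=\frac{\gamma_2^3-\gamma_0^5}{3x^4}=\frac{(1+\rho u_2)^3-1}{3\rho}.
\]
For a monomial $\mu=x^is^j\bm u^\alpha$ with $i\in\Int$ and $j\in S$, we use~\eqref{eq:rep} to define
\[
[\mu]=x^i\gamma_0^{k_0}\gamma_1^{k_1}\gamma_2^{k_2}h_1^{\alpha_1}h_2^{\alpha_2},
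\]
and we extend $[\,\cdot\,]$ linearly to $R[x^{\pm1}]$.
The relations $\gamma_1^4=\gamma_0^5+4x^4h_1$ and $\gamma_2^3=\gamma_0^5+3x^4h_2$ show that these elements span $E_0$. Hence
\begin{equation}\label{eq:span}
\pi E=\{\tau[G]\mid G\in R[x^{\pm1}]\}.
\end{equation}

\paragraph{Two Gradings}
We give the monomial $x^is^j\bm u^\alpha\in\La$ the \emph{weight} $15i+j$ and the \emph{height} $j+60(\alpha_1+\alpha_2)$.
Let $\La_{\ge w}$ be the span of the monomials of weight at least $w$.
The following two facts drive the proof.
\begin{enumerate}
\item[(F1)] The quotient $[\mu]/\mu$ is a polynomial in $\rho u_1$ and $\rho u_2$ with constant term $1$, and both $\rho u_l$ have weight and height $0$.
So every monomial of $[\mu]-\mu$ has the same weight and height as $\mu$, and its exponent of $x$ is larger by at least $4$.
In particular, $G$ and $[G]$ have the same lowest power of $x$.
\item[(F2)] The operator $x^{-1}s^{58}\partial_1$ changes (weight, height) by $(43,-2)$, and $x^{-1}s^{53}\partial_2$ changes it by $(38,-7)$.
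So $\tau-1$ raises weights by at least $38$ and strictly lowers heights.
The operator $\tau-1-x^{-1}\delta$ raises weights by at least $76$.
\end{enumerate}

We first show that poles of large weight can always be cancelled.

\begin{lemma}\label{lem:high}
$\La_{\ge74}\subseteq\pi E+x\La^+$.
\end{lemma}

\begin{proof}
Let $\mu=x^is^j\bm u^\alpha$ have weight at least $74$.
If $i\ge1$, then $\mu\in x\La^+$.
If $i\le0$, then $j\ge74$, so $j\in S$ and the height of $\mu$ is positive.
For these monomials we use induction on the pair $(\text{height},-i)\in\Nat^2$, ordered lexicographically.
We have
\[
\mu=\tau[\mu]-([\mu]-\mu)-(\tau-1)[\mu],
\]
and $\tau[\mu]\in\pi E$.
By (F1) and (F2), all monomials in the other two terms have weight at least $74$.
Those in the second term have the same height as $\mu$ and a larger $i$, and those in the third have a smaller height.
Each of them therefore lies in $x\La^+$ or is covered by the induction hypothesis.
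\end{proof}

In the remaining weights, only the first-order term of $\tau$ matters. This gives an exact description.

\begin{theorem}[Traces]\label{thm:trace}
For the core~\eqref{eq:core},
\[
\Tr=\{G\in R\mid \delta G\in R\}+\delta R .
\]
\end{theorem}

\begin{proof}
For $G=\sum_ix^iG_i$ with $G_i\in R$, let $G^+$ and $G^-$ be the parts with $i\ge0$ and $i<0$.
Then $G^+\in\La_{\ge0}$ and $[G^+]\in\La^+$.
If $G^-\in\La_{\ge38}$, then (F1) and (F2) give
\begin{equation}\label{eq:first-order}
\tau[G]\equiv[G^+]+x^{-1}\delta[G^+]+[G^-]\pmod{\La_{\ge76}} .
\end{equation}

\emph{The inclusion $\supseteq$.}
Let $G_0,G_1\in R$ with $\delta G_0\in R$, and take $G=-x^{-1}\delta G_0+G_0+xG_1$.
Then $G^-\in\La_{\ge38}$.
By (F1), $[H]\equiv H$ modulo $x^4\La^+$ for all $H\in R$.
So the right-hand side of~\eqref{eq:first-order} is congruent to $G_0+\delta G_1$ modulo $x\La^+$.
By Lem.~\ref{lem:high}, there is $P\in E$ with $\pi P\in G_0+\delta G_1+x\La^+$.
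By Lem.~\ref{lem:slice}(b), $P$ lies in $\Cons$, and its trace is $G_0+\delta G_1$.

\emph{The inclusion $\subseteq$.}
Let $P\in\Cons$. By~\eqref{eq:span}, we can write $\pi P=\tau[G]$, and this element lies in $\La^+$.

We claim that $G^-\in\La_{\ge38}$.
Otherwise, let $w<38$ be the least weight occurring in $G^-$.
By (F2), the term $(\tau-1)[G]$ has no component of weight $w$.
So $\tau[G]$ and $[G^+]+[G^-]$ have the same component of weight $w$.
By (F1), this component contains a negative power of $x$, which contradicts $\tau[G]\in\La^+$.

Hence~\eqref{eq:first-order} applies.
In it we may replace $G^-$ by its part $G'$ of weight below $76$.
No other term of~\eqref{eq:first-order} contains a power $x^i$ with $i\le-2$, so neither does $[G']$.
By (F1), it follows that $G'=x^{-1}H$ with $H\in R$, and that $[G']$ has no term in $x^0$.
Comparing the coefficients of $x^{-1}$ and of $x^0$ in~\eqref{eq:first-order}, we obtain
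\[
\delta G_0+H\in s^{91}\Rat[s,\bm u],\qquad
\tr P-G_0-\delta G_1\in s^{76}\Rat[s,\bm u].
\]
The first relation shows that $\delta G_0\in R$.
The space $s^{76}\Rat[s,\bm u]$ lies in $R$ and is stable under $\delta$.
So the second relation puts $\tr P$ in the required form.
\end{proof}

We need the following consequences. Write $N_{\langle j\rangle}\in\Rat[\bm u]$ for the coefficient of $s^j$ in $N$.

\begin{corollary}\label{cor:trace}
\begin{enumerate}
\item[(a)] For every $F\in\Rat[\bm u]$, both $s^{12}F$ and $\delta F$ belong to $\Tr$.
\item[(b)] If $N\in\Tr$, then $N_{\langle7\rangle}=N_{\langle17\rangle}=0$, and $(N_{\langle58\rangle},N_{\langle53\rangle})=(\partial_1F,\partial_2F)$ for some $F\in\Rat[\bm u]$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) We have $F\in R$. By~\eqref{eq:gaps}, both $s^{12}F$ and $\delta(s^{12}F)=s^{70}\partial_1F+s^{65}\partial_2F$ lie in $R$.

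(b) Write $N=G+\delta H$ with $G,H\in R$.
By~\eqref{eq:gaps}, $G$ contributes to none of the four coefficients, and $H_{\langle5\rangle}=0$.
Since $\delta H$ is divisible by $s^{53}$, the claim holds with $F=H_{\langle0\rangle}$.
\end{proof}

\begin{example}
Expanding in powers of $x$, we find
\[
C=\frac{\psi_1^4-\psi_0^5}{4x^3}=s^{58}+x\hat u_1+O(x^3),\qquad
\frac{\psi_0C-\psi_1^2\psi_2^2}{x}=s^{12}\hat u_1+O(x^2).
\]
These conserved polynomials have the traces $\delta u_1$ and $s^{12}u_1$.
The division by $x$ succeeds because $70\in S$.
In contrast, $u_1\notin\Tr$ by Thm.~\ref{thm:trace}, because $58\notin S$.
\end{example}

\subsection{The Reduction}
\label{sec:reduction}

\paragraph{Counter Machines}
A configuration of a two-counter machine with state set $Q$ is a pair $(q,\beta)\in Q\times\Nat^2$.
We describe the machine by finitely many \emph{rules} $\iota=(q,\alpha,q',\alpha',J_\iota)$, where $\emptyset\ne J_\iota\subseteq\{1,2\}$.
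Such a rule moves $(q,\alpha+\beta)$ to $(q',\alpha'+\beta)$ for every $\beta\in\Nat^2$ supported in $J_\iota$.
Increments and decrements have $J_\iota=\{1,2\}$.
A successful zero test of counter $l$ has $\alpha=\alpha'=0$ and $J_\iota=\{3-l\}$.

By Minsky's theorem~\cite{minsky}, we can fix a deterministic machine with states $q_0$ and $q_{\mathrm f}$, where no rule leaves $q_{\mathrm f}$, such that the set
\[
\mathcal H=\{a\in\Nat\mid \kappa_a\text{ reaches }\kappa_{\mathrm f}\},\qquad
\kappa_a=(q_0,(a,0)),\quad\kappa_{\mathrm f}=(q_{\mathrm f},(0,0)),
\]
is undecidable.
We identify $(q,\beta)$ with the vector $\bm u^\beta\bm e_q\in\Rat[\bm u]^Q$, and we put $\bm r_\iota=\bm u^\alpha\bm e_q-\bm u^{\alpha'}\bm e_{q'}$.
The following encoding is of a standard kind (cf.~\cite{ks,umirbaev}).

\begin{lemma}\label{lem:minsky}
We have $a\in\mathcal H$ if and only if there are polynomials $T_\iota\in\Rat[u_l: l\in J_\iota]$ with
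\begin{equation}\label{eq:minsky}
\sum_\iota T_\iota\,\bm r_\iota=\kappa_a-\kappa_{\mathrm f}.
\end{equation}
\end{lemma}

\begin{proof}
The possible left-hand sides are exactly the linear combinations of the differences $\kappa-\kappa'$ over all steps $\kappa\to\kappa'$.
If $a\in\mathcal H$, we sum these differences along the run.
Conversely, consider the $\Rat$-linear functional that is $1$ on the configurations that reach $\kappa_{\mathrm f}$ and $0$ on the others.
It kills every such difference, because the machine is deterministic and $\kappa_{\mathrm f}$ has no successor.
So~\eqref{eq:minsky} forces its value at $\kappa_a$ to be $1$.
\end{proof}

\paragraph{The Loop}
Introduce a variable $c_\iota$ for each rule, and consider the following affine forms in $\bm c$ with coefficients in $\Rat[s,\bm u]$:
\begin{equation}\label{eq:forms}
\begin{aligned}
\Theta_q(\bm c)&=s^{5}\sum_\iota(\bm r_\iota)_q\,c_\iota-s^{17}(\kappa_a-\kappa_{\mathrm f})_q &&\text{for } q\in Q,\\
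\Theta_\iota(\bm c)&=s^{46}c_\iota&&\text{for rules with }J_\iota=\{1\},\\
\Theta_\iota(\bm c)&=s^{41}c_\iota&&\text{for rules with }J_\iota=\{2\}.
\end{aligned}
\end{equation}
Let $k$ range over the indices of all these forms.
Let $\hat\Theta_k(\bm y,\bm c)$ be the result of replacing each $u_l$ in $\Theta_k$ by $\hat u_l$ from~\eqref{eq:uhat}.
The loop $\mathcal P_a$ has the core~\eqref{eq:core} and the non-core variables $c_\iota$ and $z_k$:
\begin{equation}\label{eq:loop}
\begin{array}{l}
\texttt{// Precondition: }\text{all variables except $x$ are $0$}\\
\texttt{while (true) }\Big\{\ \bm y\gets\bm f(\bm y),\quad \bm c\gets\bm c,\quad
z_k\gets z_k+\dfrac{\hat\Theta_k(\bm f(\bm y),\bm c)-\hat\Theta_k(\bm y,\bm c)}{x}\ \Big\}\\
\texttt{// Postcondition: true}
\end{array}
\end{equation}
The assignments are simultaneous.
The quotients are polynomials, because $s,\hat u_1,\hat u_2$ are conserved modulo $x$.

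\begin{lemma}\label{lem:acc}
Let $\bm C$ be a vector of elements of $\Cons$, indexed by the rules.
There is $Z_k\in B$ with
\begin{equation}\label{eq:acc}
\sigma Z_k=Z_k+\frac{\hat\Theta_k(\bm f(\bm y),\bm C)-\hat\Theta_k(\bm y,\bm C)}{x}
\end{equation}
if and only if $\Theta_k(\tr\bm C)\in\Tr$.
\end{lemma}

\begin{proof}
Put $P=\hat\Theta_k(\bm y,\bm C)\in B$.
Since $\bm C$ is conserved, \eqref{eq:acc} says that $P-xZ_k\in\Cons$.
So $Z_k$ exists if and only if $P\in\Cons+xB$.
As $P$ is conserved modulo $x$, Lem.~\ref{lem:slice}(a) shows that this is equivalent to $\tr P\in\Tr$.
Finally, $\tr P=\Theta_k(\tr\bm C)$.
\end{proof}

\begin{proposition}\label{prop:equiv}
For $a\in\Nat$, the following are equivalent:
\begin{enumerate}
\item[(i)] $a\in\mathcal H$;
\item[(ii)] $\mathcal P_a$ has a masked invariant;
\item[(iii)] the inductive condition~\eqref{eq:ind} of $\mathcal P_a$ has a polynomial solution.
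\end{enumerate}
\end{proposition}

\begin{proof}
For $\bm I=(\bm C,\bm Z)$, condition~\eqref{eq:ind} says that all $C_\iota$ are conserved and that~\eqref{eq:acc} holds for all $k$.
Clearly (ii) implies (iii).

\emph{(iii) implies (i).}
By Remark~\ref{rem:fixed}, we may take a solution over $\Rat$.
Put $N_\iota=\tr C_\iota\in\Tr$ and $T_\iota=(N_\iota)_{\langle12\rangle}$.
By Lem.~\ref{lem:acc}, every $\Theta_k(\bm N)$ lies in $\Tr$.
We apply Cor.~\ref{cor:trace}(b) to these elements and to the $N_\iota$.
\begin{itemize}
\item For $q\in Q$, the coefficient of $s^{17}$ in $\Theta_q(\bm N)$ is zero. This is the $q$th coordinate of~\eqref{eq:minsky}.
\item If $J_\iota=\{1\}$, the coefficients of $s^{58}$ and $s^{53}$ in $s^{46}N_\iota$ are $T_\iota$ and $(N_\iota)_{\langle7\rangle}=0$.
So $(T_\iota,0)$ is a gradient, and $T_\iota\in\Rat[u_1]$.
\item If $J_\iota=\{2\}$, the coefficients of $s^{58}$ and $s^{53}$ in $s^{41}N_\iota$ are $(N_\iota)_{\langle17\rangle}=0$ and $T_\iota$.
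So $(0,T_\iota)$ is a gradient, and $T_\iota\in\Rat[u_2]$.
\end{itemize}
By Lem.~\ref{lem:minsky}, $a\in\mathcal H$.

\emph{(i) implies (ii).}
Take $T_\iota$ as in Lem.~\ref{lem:minsky}.
By Cor.~\ref{cor:trace}(a), there are $C_\iota\in\Cons$ with $\tr C_\iota=s^{12}T_\iota$.
By Lem.~\ref{lem:slice}(a), $C_\iota\equiv s^{12}T_\iota(\hat u_1,\hat u_2)$ modulo $x$.
Hence $C_\iota(x,0,0,0,0)$ is a polynomial in $x$ without constant term.
It is conserved and has trace $0$, so we may subtract it and assume that $C_\iota$ vanishes on the $x$-axis.

By~\eqref{eq:minsky}, we have $\Theta_q(\tr\bm C)=0$ for all $q\in Q$.
If $J_\iota=\{l\}$, then $\Theta_\iota(\tr\bm C)=\delta F$, where $F\in\Rat[u_l]$ is an antiderivative of $T_\iota$.
All these elements lie in $\Tr$, so Lem.~\ref{lem:acc} provides the $Z_k$.
Subtracting $Z_k(x,0,0,0,0)$ from $Z_k$ preserves~\eqref{eq:acc}.
Then $(\bm C,\bm Z)$ vanishes on the $x$-axis, which is condition~\eqref{eq:init}.
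\end{proof}

In the notation of~\eqref{eq:model}, the number $a$ occurs in $\mathcal P_a$ only in the vector $\bm b$.
Prop.~\ref{prop:equiv} and Remark~\ref{rem:fixed} therefore prove our main result.

\begin{theorem}[Undecidability]\label{thm:undec}
Let $\bm f$ be the unitriangular core~\eqref{eq:core} in five variables.
Let the guard and the postcondition be \textsf{true}, and let the precondition say that all variables except $x$ are $0$.
There is a fixed polynomial matrix $A$ with $(A-\mathrm{Id})^2=0$ for which it is undecidable, given $\bm b$, whether the loop~\eqref{eq:model} has a masked invariant.
Among those loops that have one, the least degree is not bounded by any computable function of $\bm b$.
\end{theorem}

The same holds for every $n>5$, by adding core variables that are never used.
So the bound $n\le4$ in Thm.~\ref{thm:decide} is optimal.

\begin{remark}\label{rem:easy}
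The loops $\mathcal P_a$ are easy to analyse in other respects.
They are unitriangular as a whole, so the polynomial relations among their reachable states are computable.
Their inductive condition always has the rational solution $\bm C=\bm0$, $Z_k=\hat\Theta_k(\bm y,\bm0)/x$.
What cannot be decided is whether some solution has no pole.
Thm.~\ref{thm:undec} is thus a statement about the class of masked templates, and it does not say that these loops are hard to verify.
\end{remark}

\section{Extensions of the Reduction}
\label{sec:ext}

\subsection{A Single Non-Core Variable}

If we allow more core variables, one accumulator suffices.
The problem then becomes one of indefinite summation.

\begin{corollary}[Telescoping]\label{cor:tele}
There is a fixed unitriangular polynomial map $\bm F$ over $\Rat$ for which it is undecidable, given a polynomial $b$, whether $I\circ\bm F-I=b$ has a polynomial solution $I$.
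\end{corollary}

\begin{proof}
Write the updates of the $z_k$ in~\eqref{eq:loop} as $\bm z\gets\bm z+M(\bm y)\bm c+\bm b_a(\bm y)$.
With new variables $v_k$ and $w_\iota$, put
\[
\bm F(\bm y,\bm v,\bm w)=\big(\bm f(\bm y),\ \bm v,\ \bm w-M(\bm y)^\top\bm v\big),\qquad b=\bm v^\top\bm b_a(\bm y).
\]
Composition with $\bm F$ preserves the degree in $(\bm v,\bm w)$.
So if a solution exists, its part of degree one, $I=\bm v^\top\bm Z(\bm y)+\bm w^\top\bm C(\bm y)$, is also a solution.
For such an $I$, the equation says that $\sigma\bm C=\bm C$ and $\sigma\bm Z=\bm Z+M\bm C+\bm b_a$.
This is condition (iii) of Prop.~\ref{prop:equiv}.
\end{proof}

\subsection{Several Branches}

If a loop has several unguarded branches, a masked invariant must satisfy~\eqref{eq:ind} for each of them.
Branches that reset a core variable provide zero tests directly.
This is why we studied the threshold for a single invertible branch.

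\begin{proposition}
For loops with two core variables and three unguarded branches whose core updates are linear but not necessarily invertible, the existence of a masked invariant is undecidable.
\end{proposition}

\begin{proof}
Take core variables $u_1,u_2$ and non-core variables $c_\iota$ and $z_q$ for $q\in Q$, all initially $0$.
Put $p_\iota=\prod_{l\in J_\iota}u_l$.
For $l=1,2$, branch $l$ sets $u_l$ and all $c_\iota$ with $l\in J_\iota$ to $0$.
The third branch adds $\sum_\iota(u_1u_2/p_\iota)\,c_\iota\bm r_\iota-u_1u_2(\kappa_a-\kappa_{\mathrm f})$ to $\bm z$.
Each branch leaves all other variables unchanged.

The first two branches force $C_\iota=p_\iota T_\iota$ with $T_\iota\in\Rat[u_l:l\in J_\iota]$, and the third then forces~\eqref{eq:minsky}.
Conversely, a solution of~\eqref{eq:minsky} gives a masked invariant with these $C_\iota$ and $\bm Z=\bm0$.
\end{proof}

\section{Related Work}
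\label{sec:related}

\paragraph{Constraint Solving}
Core variables and masked templates were introduced by Wu et al.~\cite{wu}.
Their algorithm handles branches and inequalities, but works in a given degree.
Thm.~\ref{thm:decide} removes the degree for a narrower class of programs.
By Thm.~\ref{thm:undec}, no computable rule for choosing the degree is complete once there are five core variables.
Bayarmagnai, Mohammadi, and Pr\'ebet~\cite{bmp} compute polynomial invariants and conserved quantities of general polynomial loops, again within a given finite-dimensional space.

\paragraph{Recurrence Analysis and Summation}
Solvable maps are due to Rodr\'iguez-Carbonell and Kapur~\cite{rck}; see also Kov\'acs~\cite{kovacs}.
These works compute the relations that hold on reachable states.
A masked invariant must instead be inductive over all core states.
Karr~\cite{karr} decides telescoping by rational functions in $\Pi\Sigma$-fields, and Abramov and Barkatou~\cite{ab} compute rational solutions of first-order difference systems.
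Wei~\cite{wei} studies polynomial solutions of one first-order equation for a linear map in two variables.

Comparison with~\cite{ap}:
The closest negative result that we know is that of Abramov and Petkov\v sek.
They show that polynomial solvability of linear \emph{partial} differential and difference equations is undecidable.
Their equations use several independent derivations or shifts.
Equation~\eqref{eq:ind} involves a single automorphism, and for our core it is an ordinary difference system over the ring $E$.
The two derivations $\partial_1,\partial_2$ appear only through the requirement that solutions have no pole at $x=0$.

\paragraph{Hilbert's Fourteenth Problem}
Roberts~\cite{roberts} gave an example that amounts to a triangular derivation in seven variables whose kernel is not finitely generated.
Daigle and Freudenburg found one in five variables~\cite{df5} and showed that there is none in four~\cite{df4}.
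Our positive result rests on the latter theorem.
Our core follows the pattern of these examples, in which relations among obvious invariants are divided by powers of a variable.
The algorithm of Sect.~\ref{sec:four} needs only finite generation, so Thm.~\ref{thm:undec} implies that our core is another such example.
The reduction needs more than the failure of finite generation: it uses the exact description in Thm.~\ref{thm:trace}, with two independent derivations.

\paragraph{Other Undecidability Results}
Hrushovski, Ouaknine, Pouly, and Worrell~\cite{hopw} show that strongest algebraic invariants are computable for affine programs, but not for polynomial programs with nondeterministic branching.
For single-path polynomial loops, M\"ullner, Moosbrugger, and Kov\'acs~\cite{mmk} prove that computing them is at least as hard as the Skolem problem.
Monniaux~\cite{monniaux} shows that the existence of polyhedral invariants is undecidable for programs over linear arithmetic.
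Bell~\cite{bell} gives a single quadratic map in $17$ variables for which one cannot decide whether the orbit of a fixed subvariety meets a given closed set.
In our reduction, the execution of the loop simulates nothing. The run of the machine is stored in the coefficients of the invariant.

\section{Conclusions and Future Work}
\label{sec:concl}

For single-path loops with invertible solvable cores, under the assumptions of Sect.~\ref{sec:pre-problem}, masked invariants can be synthesized without a degree bound when there are at most four core variables.
With five, their existence is undecidable.

Several questions remain open.
We have not implemented the decision procedure, and we give no complexity bound for it.
It does not cover non-invertible or non-solvable cores, or postconditions with inequalities.
The five-variable reduction uses many non-core variables, and the map in Cor.~\ref{cor:tele} has many variables.
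We do not know the least dimension in which telescoping with a single accumulator is undecidable for unitriangular maps; by Thm.~\ref{thm:decide}, it is at least five.

\end{document}
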